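\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{Partial Fourier Transforms with Rough Cutoffs:\\
Fast Algorithms and Their Optimality\\ under Componentwise Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At each point $x$ of an $N^d$ grid, the partial Fourier transform sums
only the frequencies with $|k|<c_x$, where $c_x$ is an integer. Ying
and Fomel computed it in almost linear time in 2D for smooth cutoffs
$c$. We give a deterministic algorithm for arbitrary cutoffs in every
dimension $d\ge2$. Its cost is governed by the modulus of continuity of
$c$ and is polylogarithmic in the accuracy. In 2D it takes
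$\min\{N^2+\TV(c),\,N^{7/3}\}$ steps up to logarithms, which is almost
linear for all media of bounded variation. For every concave modulus of
continuity, we prove that the worst-case cost is optimal, up to
logarithms, among componentwise stable linear algorithms. With
precomputed weights, and a factor proportional to the depth step, the
upper bound extends to the wave extrapolation integral of seismic
imaging with its exact square-root phase.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Fix $d\ge2$, let $N=2^n\ge2$, and write $\Gamma=\{0,\dots,N-1\}^d$ and
$\ee(t)=\exp(2\pi\imath t)$. A {\em cutoff} is a function
$c:\Gamma\to\{0,\dots,N\}$. The partial Fourier transform of
$\{f_k,\ k\in\Gamma\}$ is
\begin{equation}
u_x=\sum_{|k|<c_x}\ee(x\cdot k/N)f_k,\qquad x\in\Gamma .
\label{eq:pft}
\end{equation}
We denote its matrix by $T$. Constants $C$ depend only on $d$,
logarithms are to base 2, and $\tO$ hides a power of $\log(N/\eps)$,
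where $\eps$ is the accuracy.

Ying and Fomel \cite{YF} evaluate \eqref{eq:pft} in 2D in
$O(N^2\log^2N)$ steps at fixed accuracy, provided that $c/N$ samples a
smooth function. Their count needs the level sets of $c$ to be thin
bands around regular curves. In the application, however, $c$ comes
from the wave speed in the earth, which has faults, inclusions and
variation on all scales. Without smoothness, one FFT for each value of
$c$ costs $\tO(N^3)$, and counting occupied boxes in the butterfly
method used in \cite{YF} gives $\tO(N^{5/2})$. The purpose of this
paper is to find how the cost really depends on the roughness of $c$.

We measure roughness by the averaged modulus of continuity
\[
\omega(\ell)=\max_{y\in\mathbb Z^d,\ |y|_\infty\le\ell}
\Big(N^{-d}\sum_{x,\,x+y\in\Gamma}|c_{x+y}-c_x|^{d/2}\Big)^{2/d}
\]
and by the number
\begin{equation}
R(\omega)=\min_{\ell=1,2,4,\dots,N}
\Big(\ell^{(d-1)/2}+\frac{\omega(\ell)}{\ell}\Big).
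\label{eq:R}
\end{equation}

A {\em linear algorithm} is a directed acyclic graph with nonzero
complex weights on its edges. Inputs have no incoming edges, outputs
have no outgoing edges, and no node is both. Each node other than an
input forms the weighted sum of its predecessors. The {\em size} is the
number of edges. The graph and the weights may depend on $c$ in any
way. The weight of a path is the product of its edge weights. Let
$\widetilde T_{xk}$ be the total weight of the paths from input $k$ to
output $x$, and let $S_\sigma(x,k)$ be the total weight of those that
use the edge $\sigma$. The algorithm is {\em $\eps$-accurate} and
{\em $\kappa$-stable} if, respectively,
\begin{equation}
|\widetilde T_{xk}-T_{xk}|\le\eps|T_{xk}|,\qquad
\sum_\sigma|S_\sigma(x,k)|\le\kappa|T_{xk}|
\qquad\text{for all }x,k.
\label{eq:model}
\end{equation}
The second condition is componentwise stability. It says that relative
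errors of size $\delta$ in the weights change $u_x$, to first order, by
at most $\kappa\delta\sum_{|k|<c_x}|f_k|$. Direct summation has
$\kappa=1$, and one radix-2 FFT for each value of $c$ has
$\kappa=O(\log N)$.

\begin{theorem}\label{thm:upper}
For every cutoff $c$ and $0<\eps\le1/2$, there is an $\eps$-accurate,
$O(\log N)$-stable linear algorithm for \eqref{eq:pft} of size
$\tO(N^dR(\omega))$. It can be constructed deterministically in
$\tO(N^dR(\omega))$ steps, counting real arithmetic, rounding and
elementary functions at unit cost.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\Omega:[0,\infty)\to[0,N]$ be concave and nondecreasing, and let
$\kappa\ge1$. There is a cutoff with
$|c_x-c_y|\le\Omega(|x-y|_\infty)$ for which every $\frac12$-accurate,
$\kappa$-stable linear algorithm for \eqref{eq:pft}, of any depth, has
size at least
\[
\frac{N^dR(\Omega)}{C\kappa^6\log^2N}.
\]
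\end{theorem}

Such a cutoff has $\omega\le\Omega$. Hence, when $\kappa$ is
polylogarithmic, the two theorems determine the worst-case cost for
every concave modulus up to logarithms. Evaluating \eqref{eq:R} gives
the following cases, where $0<\alpha\le1$ and $V\ge1$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
cutoffs & cost in 2D & cost in dimension $d$\\
\hline
arbitrary & $N^{7/3}$ & $N^{d+\frac{d-1}{d+1}}$\\
H\"older: $\omega(\ell)\le N(\ell/N)^\alpha$ &
$N^{2+\frac{1-\alpha}{3-2\alpha}}$ &
$N^{d+\frac{(1-\alpha)(d-1)}{d+1-2\alpha}}$\\
$\omega(1)\le V$ & $N^2\min\{V,N^{1/3}\}$ &
$N^d\min\{V,N^{\frac{d-1}{d+1}}\}$\\
\hline
\end{tabular}
\end{center}
In 2D we have $N^2\omega(1)\le\TV(c)$, where $\TV(c)$ is the sum of
$|c_x-c_y|$ over adjacent grid points. If $c/N$ comes from rounding the
cell averages of a fixed function of bounded variation, then
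$\TV(c)=O(N^2)$. The cost is then almost linear, with no assumption on
the shape of the level sets or of the jumps.

The transform \eqref{eq:pft} was introduced as a model for one-way wave
extrapolation \cite{GS,MF}. In grid units, a field
$\{g_y,\ y\in\Gamma\}$ is continued over a depth step $z$ by
\begin{equation}
U_x=\int_{|\xi|\le\nu_x}
\ee\Big(x\cdot\xi+z\sqrt{\nu_x^2-|\xi|^2}\Big)\widehat g(\xi)\,d\xi,
\qquad \widehat g(\xi)=\sum_y g_y\ee(-y\cdot\xi),
\label{eq:wave}
\end{equation}
where $\nu_x$ is the frequency divided by the local wave speed. The
treatment of the square root was left open in \cite{YF}. Our algorithm
handles it together with the cutoff.

\begin{theorem}\label{thm:wave}
Let $\nu:\Gamma\to[0,\frac12]$ be any real function, let $\omega$ be
the modulus of $N\nu$, and let $|z|\le N$ and $0<\eps\le1/2$. A linear
algorithm of size $\tO((1+|z|)N^dR(\omega))$ computes every $U_x$ with
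error at most $\eps\|g\|_1$. Its weights involve one-dimensional
integrals, independent of $g$, which we regard as precomputed.
\end{theorem}

We know of no earlier bounds of this kind for rough cutoffs. Bowman and
Ghoggali \cite{BG} refine the 1D method of \cite{YF} by using
trapezoids. The transform of the same name in \cite{PJK} has a fixed
frequency range, and the methods of \cite{CDY,DY} need smooth phases or
symbols. Our algorithm uses equivalent sources on Cartesian grids and
the butterfly recursion, as in \cite{MB,Y}. It also uses the duality
between caps and tubes, which is classical in harmonic analysis
\cite{F} and underlies the algorithms of \cite{CDY,EY}. The new point
is that tubes let a butterfly skip scales, and that the local
oscillation of $c$ tells us which scales to skip.

Lower bounds under a stability requirement go back to Miller \cite{Mi}.
For the ordinary Fourier transform, other numerical restrictions give
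bounds of order $N\log N$ \cite{Mo,A}. Our proof is related to the
counting of rectangles in circuits without cancellation \cite{JS,Ch}.
Here cancellation is allowed and the support of $T$ is only a
staircase, so the obstruction has to come from the phases.

Section \ref{sec:alg} presents the algorithm, Section \ref{sec:lower}
the lower bound, and Section \ref{sec:wave} the extension to
\eqref{eq:wave}. Section \ref{sec:conc} discusses what remains open.

\section{Partial Fourier Transform with a Rough Cutoff}
\label{sec:alg}

An {\em expansion} is a finite sum $\sum_\xi F_\xi\ee(x\cdot\xi)$ whose
frequencies are known in advance. Its coefficients are nodes of the
algorithm. Let $q\ge n$ be the least power of two exceeding a
sufficiently large constant times $\log(N/\eps)$, and write
$R=R(\omega)$.

As in \cite{YF}, we cut the ball $|k|<c_x$ into shells of dyadic
widths. The work for one width is contained in the following statement.

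\begin{proposition}\label{prop:shell}
Let $c:\Gamma\to[0,N]$ be real valued, and let $s\le N/2$ be a power of
two. For $0\le j<N/s$, let $F_j$ be an expansion with frequencies in
the shell $js\le N|\xi|\le(j+1)s$, and let $M$ be the total number of
terms. Suppose that each $x$ in a subset of $\Gamma$ is given an index
$j(x)$ with $|sj(x)-c_x|\le4s$.

Then the values $F_{j(x)}(x)$ are approximated by a linear algorithm of
size $\tO(M+N^dR)$ and depth $O(n)$ in the following sense. Only
coefficients of $F_{j(x)}$ have paths to output $x$. For the
coefficient with frequency $\xi$, the weights of these paths sum to
$\ee(x\cdot\xi)+O(n4^{-q})$, and their absolute values sum to $O(1)$.
\end{proposition}

\subsection{Algorithm description}

The only numerical operation is the replacement of a plane wave by
equivalent sources. For a box $B$ with orthonormal axes $v_i$ and sides
$b_i$, let $\Lambda_B$ be the lattice generated by the vectors
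$v_i/(8q^2b_i)$. The lattice is chosen this fine so that the operation
can be repeated $O(q)$ times with bounded amplification.

\begin{lemma}\label{lem:transfer}
For each $\xi\in\mathbb R^d$ there are $(2q+1)^d$ points
$\xi_j\in\Lambda_B$ and weights $\gamma_j$ such that
$|(\xi_j-\xi)\cdot v_i|\le q/b_i$ for all $i$, and
\[
\sum_j|\gamma_j|\le(1+2/q)^d,\qquad
\sup_{x\in B}\Big|\ee(x\cdot\xi)-\sum_j\gamma_j\ee(x\cdot\xi_j)\Big|
\le C4^{-q}.
\]
\end{lemma}

\begin{proof}
By taking tensor products, it suffices to treat an interval of length
$b$ and center $x_B$. Put $\theta=1/(8b)$, let $\xi_0$ be a lattice
point nearest to $\xi$, and set $\xi_j=\xi_0+j\theta$ for $|j|\le q$.
Then $\xi=\xi_0+t\theta$ with $|t|\le1/(2q^2)$. Let $L_j$ be the
Lagrange polynomials for the nodes $-q,\dots,q$, and take
$\gamma_j=L_j(t)\ee(x_B(\xi-\xi_j))$. We have
$L_0(t)=\prod_{i=1}^q(1-t^2/i^2)\in[0,1]$, and for $j\ne0$,
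\[
|L_j(t)|\le\frac{|t|}{|t-j|}\,\frac{(q!)^2}{(q+j)!\,(q-j)!}\le q^{-2}.
\]
This bounds $\sum|\gamma_j|$. For $x\in B$, the derivative of order
$2q+1$ of $t\mapsto\ee((x-x_B)\theta t)$ has modulus at most
$(\pi/8)^{2q+1}$. The interpolation remainder formula bounds the error
by $4^{-q}$.
\end{proof}

To {\em transfer} an expansion to $B$ is to apply the lemma to every
term and merge equal frequencies. This costs $\tO(1)$ per term. It
moves each frequency by at most $\sqrt d\,q/\min_i b_i$.

We identify a dyadic cube of $\Gamma$ with the solid cube of the same
side, and a grid point with a cube of side 1. Fix a radius
$0\le\rho\le1$. An expansion is {\em adapted} to a dyadic cube $Q$ of
side $h$ if its frequencies lie in $\Lambda_Q$ and within $4dq/h$ of
the sphere $|\xi|=\rho$. By comparing volumes, it has $\tO(h^{d-1})$
terms.

The usual butterfly descends from a cube to its children, and pays
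$\tO(h^{d-1})$ for every occupied cube of side $h$ on the way. The next
lemma goes directly to much smaller cubes.

\begin{lemma}\label{lem:jump}
Let an expansion be adapted to a cube $Q$ of side $h$, and let $m$
dyadic subcubes of side $a\le h/2$ be given. By splitting the expansion
and transferring its parts, one obtains an expansion adapted to each
subcube at total cost
\[
\tO\big(h^{d-1}+m\,(a^{d-1}+h^{(d-1)/2})\big).
\]
Each term reaches a given subcube through a single sequence of at most
$3\log(h/a)$ transfers, all to boxes containing that subcube.
\end{lemma}

\begin{proof}
Let $w\le h$ be the least power of two with $w\ge\max(a,\sqrt h)$.
Cover the unit sphere by $O(w^{d-1})$ caps of radius $1/w$, for example
by projecting a grid on the faces of a cube. Assign each term to one
cap containing its direction, and the zero frequency to any cap.

Consider the cap with center $v$. A unit vector $\theta$ in it satisfies
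$|(\theta-v)\cdot v|=|\theta-v|^2/2\le1/h$. Its frequencies therefore
lie in a box of side $\tO(1/h)$ along $v$ and $\tO(1/w)$ in the other
directions.

Take a cube of side $dh$, concentric with $Q$, with one axis along $v$.
For $b=h,h/2,\dots,w$, cut it into $(h/b)^{d-1}$ boxes of length $dh$
along $v$ and width $db$. Dilate these boxes by 3 about their centers
and call the results tubes. The tubes form a nested tree, whose root
contains $Q$. Every subcube of side $a$ lies in a tube of the last
level.

Transfer the terms of the cap to the root tube, and then from each tube
to its children. Altogether this moves frequencies by $\tO(1/h)$ along
$v$ and by $\tO(1/w)$ across it. A tube at level $b$ thus carries
$\tO((b/w)^{d-1})$ terms, and each level costs $\tO((h/w)^{d-1})$.
Summed over all caps and levels, including the transfers to the roots,
the cost is $\tO(h^{d-1})$.

For each given subcube and each cap, select one last-level tube
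containing the subcube. Transfer its $\tO(1)$ terms to the subcube, and
add the results over the caps. This costs $\tO(w^{d-1})$ per subcube.
The displacements of a frequency sum to at most $2\sqrt d\,q/a$. Since
$4dq/h+2\sqrt d\,q/a\le4dq/a$, the new expansion is adapted. The number
of transfers is $\log(h/w)+2\le3\log(h/a)$.
\end{proof}

It remains to decide which cubes to visit. Splitting a displacement
into two halves shows that $\omega(2a)\le2\omega(a)$. Take a minimizer
in \eqref{eq:R}, and replace it by 2 if it equals 1. We get a dyadic
$\ell$ with $2\le\ell\le N$ and
\begin{equation}
\ell^{(d-1)/2}\le CR,\qquad \omega(a)\le Ra
\quad\text{for all dyadic }a\ge\ell .
\label{eq:ell}
\end{equation}
Call a dyadic cube of side $h$ a {\em top cube} if $h=N/s$, and a
{\em middle cube} if $\ell\le h<N/s$. Let $\bar c_Q$ be the mean of $c$
on $Q$, and let $Q_h(x)$ be the dyadic cube of side $h$ containing $x$.
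Give middle cubes and grid points the scores
\[
D_Q=Rh+h^{-d}\sum_{x\in Q}|c_x-\bar c_Q|,\qquad
D_x=R\ell+|c_x-\bar c_{Q_\ell(x)}|.
\]
For a point or middle cube $P$, let $\pi(P)$ be the smallest middle
cube that strictly contains $P$ and has score at least $D_P$. If there
is none, let $\pi(P)$ be the top cube containing $P$. The {\em chain}
of $x$ is $x,\pi(x),\pi(\pi(x)),\dots$, ending at a top cube. Let
$J(P)$ be the set of indices $j(x)$ of the points whose chains contain
$P$. The algorithm is as follows.

\begin{enumerate}
\item For each $j$, transfer $F_j$ to the whole cube, and then from
  every dyadic cube to its children, down to the top cubes.
\item Visit the top and middle cubes $Q$ from large to small. For each
  $j\in J(Q)$ and each side $a$, apply Lemma \ref{lem:jump}, with
  $\rho=js/N$, to the expansion of $F_j$ on $Q$. The subcubes are those
  $P$ of side $a$ with $\pi(P)=Q$ and $j\in J(P)$.
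\item At each point $x$, evaluate the $\tO(1)$ terms that it has
  received.
\end{enumerate}

\subsection{Complexity and error analysis}

\begin{proof}[Proof of Proposition \ref{prop:shell}]
In Step 1, the frequencies on a cube of side $h\ge N/s$ lie within
$s/N+2\sqrt d\,q/h$ of the sphere of radius $js/N$. So the cube carries
$\tO(h^ds/N)$ terms, and the expansions on the top cubes are adapted.
There are $(N/h)^d$ cubes and $N/s$ indices, so Step 1 costs
$\tO(M+N^d)$. Step 3 costs $\tO(N^d)$. For Step 2 we need three facts.

First,
\begin{equation}
\text{the side of }\pi(P)\text{ is at most }2D_P/R.
\label{eq:side}
\end{equation}
Call this side $h$. If $P$ is a point and $h\le\ell$, the claim is
clear. Otherwise the cube of side $h/2$ containing $P$ is a middle
cube. It is either $P$ or has a smaller score than $P$, and its score
is at least $Rh/2$.

Second, a middle cube $Q$ of side $a$ satisfies
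\begin{equation}
|J(Q)|=\tO(\min\{a^d,D_Q\}).
\label{eq:J}
\end{equation}
The bound $a^d$ counts the points of $Q$. For the other, suppose that
$Q$ is on the chain of $x$. By the definition of $\pi$, the scores of
$x$ and of all middle cubes between $x$ and $Q$ are at most $D_Q$. The
mean on a middle cube differs from the mean on any of its children by
at most $2^d$ times its score. Telescoping gives
$|c_x-\bar c_Q|\le CnD_Q$. Since $|sj(x)-c_x|\le4s$ and $D_Q\ge1$, only
$O(nD_Q)$ indices can occur.

Third, Jensen's inequality and \eqref{eq:ell} give, for dyadic
$a\ge\ell$,
\[
\sum_x|c_x-\bar c_{Q_a(x)}|^{d/2}
\le a^{-d}\sum_{|y|_\infty<a}\ \sum_{x,\,x+y\in\Gamma}
|c_{x+y}-c_x|^{d/2}\le2^dN^d(Ra)^{d/2}.
\]
With the first sum below taken over the middle cubes of side $a$, it
follows that
\begin{equation}
\sum_Qa^d(D_Q/a)^{d/2}\le CN^dR^{d/2},\qquad
\sum_x(D_x/\ell)^{d/2}\le CN^dR^{d/2}.
\label{eq:mom}
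\end{equation}

Now charge the term $h^{d-1}$ in Lemma \ref{lem:jump} to the sending
cube, and the other terms to the receivers. There are $O(n)$ possible
sides, and we omit logarithmic factors. The top cubes are charged
$s^d\cdot(N/s)\cdot(N/s)^{d-1}=N^d$. By \eqref{eq:side},
\eqref{eq:mom}, H\"older's inequality and \eqref{eq:ell}, the points
are charged
\[
\sum_x(D_x/R)^{(d-1)/2}\le CN^d\ell^{(d-1)/2}\le CN^dR.
\]
By \eqref{eq:side} and \eqref{eq:J}, the middle cubes of side $a$ are
charged
\begin{align*}
&\sum_Q\min\{a^d,D_Q\}\big(a^{d-1}+(D_Q/R)^{(d-1)/2}\big)\\
&\qquad\le\sum_Qa^d(D_Q/a)+R^{-(d-1)/2}\sum_Qa^d(D_Q/a)^{d/2}
\le CN^d(R+R^{1/2}).
\end{align*}
For the second term we used $\min\{a^d,D_Q\}\le(a^dD_Q)^{1/2}$. The
last step uses \eqref{eq:mom} and $d/2\ge1$. This proves the size
bound.

A path contains at most $(\log s+1)+3\log(N/s)\le3n+1$ transfers. Fix
an output $x$. It is reached only through its own chain, and only from
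$F_{j(x)}$. At any node with a path to $x$, the outgoing edges that
lead to $x$ are either the final evaluation, or the edges of exactly
one application of Lemma \ref{lem:transfer} on a box containing $x$. By
induction backwards from $x$, the absolute path weights from the node
sum to at most $(1+2/q)^{d(3n+1)}\le C$. The same induction shows that
the path weights sum to $\ee(x\cdot\xi)+O(n4^{-q})$, where $\xi$ is the
frequency of the node.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The binary expansion of $c_x$ splits $[0,c_x)$ into dyadic intervals
$[js,(j+1)s)$ with $|js-c_x|\le2s$. If $c_x=N$, we use the two halves
of $[0,N)$. Each length $s\le N/2$ occurs at most twice. Apply the
proposition twice for each $s$, with
\[
F_j(x)=\sum_{js\le|k|<(j+1)s}f_k\,\ee(x\cdot k/N),
\]
and add the results. There is no path from $k$ to $x$ when
$|k|\ge c_x$, and otherwise exactly one application contributes. This
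gives the accuracy. Every path has $O(n)$ edges and the absolute path
weights sum to $O(1)$, so $\kappa=O(n)$.

The scores and chains are found by passes over the dyadic tree, and the
sets $J(P)$ and the merged frequency lists by sorting. Caps, tubes and
weights are given by explicit formulas. The construction therefore
takes $\tO(N^dR)$ steps as well.
\end{proof}

\section{Lower Bound for Stable Algorithms}
\label{sec:lower}

We construct a cutoff whose level sets are random subsets of widely
spaced hyperplanes. For this cutoff, no intermediate quantity can
usefully carry many frequencies of a shell to many points of the
corresponding level set.

\subsection{A hard cutoff}

In this section $R=R(\Omega)$. A positive constant cutoff needs $N^d$
edges, so we may assume $R\ge C_*\kappa^6\log^2N$ with $C_*$ as large
as we wish. Since $R\le N+1$, $N$ is then large too.

Let $L$ be the largest power of two with $L^{(d-1)/2}\le R/2$. Taking
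$\ell=N$ in \eqref{eq:R} shows that $L\le N$. Taking $\ell=L$ then
gives $RL/2\le\Omega(L)\le N$. Put
\[
\eta=\frac1{32\kappa},\qquad G=\lfloor\delta\eta^2L^{(d-1)/2}\rfloor,
\]
where the constant $0<\delta\le1$ is fixed in Lemma \ref{lem:disc},
before $C_*$ is chosen. Then
\[
G\ge4,\qquad R/(C\kappa^2)\le G\le R/16,\qquad GL\le N/8.
\]
Choose $\zeta_x\in\{0,\dots,G-1\}$ independently and uniformly, and set
\[
c_x=N/2+G\operatorname{dist}(x_1,2L\mathbb Z)+\zeta_x .
\]
These values lie in $[N/2,3N/4]$. If $|x-y|_\infty=\tau\ge1$, then
\[
|c_x-c_y|\le2G\min(\tau,L)\le\Omega(L)\min(\tau/L,1)\le\Omega(\tau)
\]
by concavity and monotonicity.

Consider the $GL$ levels $r=N/2+Gj+i$ with $0\le j<L$ and $0\le i<G$.
Write $k=(k_1,k')$ and define
\begin{gather*}
P_r=\{x\in\Gamma:x_1\equiv j \bmod 2L\},\qquad
X_r=\{x\in P_r:\zeta_x=i\},\\
K_r=\{k\in\Gamma:r-1\le|k|<r,\ |k'|\le N/16\}.
\end{gather*}
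Then $c=r$ on $X_r$. Increasing $k_1$ by one increases $|k|$ by at most
one, so every admissible $k'$ occurs in $K_r$. Hence
$|K_r|\ge N^{d-1}/C$. For $b\in\mathbb C^{K_r}$, put
$\widehat b(y)=\sum_kb_k\ee(-y\cdot k/N)$.

The next lemma is a large values estimate of Hal\'asz--Montgomery type
\cite{Mon}. It uses the standard fact that a smooth density on the unit
sphere has Fourier transform $O(|y|^{-(d-1)/2})$
\cite[Chapter VIII, \S3]{St}.

\begin{lemma}\label{lem:large}
For every $Y\subset P_r$ and $b\in\mathbb C^{K_r}$,
\[
\sum_{y\in Y}|\widehat b(y)|^2\le
CN^{d-1}\big(1+|Y|L^{-(d-1)/2}\big)\|b\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $F(\xi)=\sum_{y\in Y}a_y\ee(y\cdot\xi)$. By duality, it suffices to
prove the same bound for $\sum_{k\in K_r}|F(k/N)|^2$, with $\|a\|_2$ in
place of $\|b\|_2$. Apply
$|\varphi(0)|^2\le2N\int_0^{1/N}(|\varphi|^2+N^{-2}|\varphi'|^2)$ in
each variable to get
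\[
\sum_{k\in K_r}|F(k/N)|^2\le
CN^d\sum_{\beta\in\{0,1\}^d}\int_E|N^{-|\beta|}\partial^\beta F|^2,
\]
where $E$ is the union of the disjoint cubes $k/N+[0,1/N)^d$. Each
$N^{-|\beta|}\partial^\beta F$ has the same form as $F$, with
coefficients at most $C|a_y|$. So we need only treat $\beta=0$.

Put $\rho=r/N\in[\frac12,\frac34]$ and
$\phi(\xi')=\sqrt{\rho^2-|\xi'|^2}$. Every point of $E$ has the form
$(\phi(\xi')+\tau,\xi')$ with $|\xi'|\le\rho/4$ and $|\tau|\le C/N$.
Fix a smooth $0\le\psi\le1$ that equals 1 for $|\xi'|\le1/4$ and
vanishes for $|\xi'|\ge1/2$. For fixed $\tau$, expand
\[
\int\psi(\xi'/\rho)\,|F(\phi(\xi')+\tau,\xi')|^2\,d\xi'
\]
as a sum over pairs $y,\tilde y\in Y$. The pairs with $y_1=\tilde y_1$
contribute at most $\|a\|_2^2$ in total, by Parseval's identity on each
hyperplane. All other pairs have $|y-\tilde y|\ge2L$. By the decay
estimate, rescaled by $\rho$, they contribute at most
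\[
CL^{-(d-1)/2}\|a\|_1^2\le CL^{-(d-1)/2}|Y|\,\|a\|_2^2 .
\]
Integration in $\tau$ finishes the proof.
\end{proof}

Put $W_r=|K_r|/G$. Call $b\in\mathbb C^{K_r}$ {\em spread} if
$\|b\|_1>W_r\|b\|_\infty$. Call $a\in\mathbb C^{X_r}$ {\em spread} if
$\|a\|_1>t\|a\|_\infty$, where $t$ comes from the following lemma.

\begin{lemma}\label{lem:disc}
There are $t\le C\kappa^3\log^2N$ and a choice of the $\zeta_x$ such
that, for every level $r$, we have $|X_r|\ge N^d/(4GL)$ and
\[
\Big|\sum_{x\in X_r}a_x\widehat b(x)\Big|\le2\eta\|a\|_1\|b\|_1
\qquad\text{whenever $a$ and $b$ are both spread.}
\]
\end{lemma}

\begin{proof}
The mean of $|X_r|$ is $N^d/(2GL)\ge4N$. By Chernoff's bound, the size
condition holds for all $r$ with probability at least $3/4$.

Fix $r$. Let $\mathcal B$ be the set of spread $b$ with $\|b\|_1=1$,
and let $Y_b=\{y\in P_r:|\widehat b(y)|>\eta/2\}$. For $b\in\mathcal B$
we have $\|b\|_2^2\le1/W_r\le CGN^{1-d}$, so Lemma \ref{lem:large}
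gives
\[
\eta^2|Y_b|/4\le CG+C\delta\eta^2|Y_b|.
\]
Fix $\delta$ small enough that this implies $|Y_b|\le CG/\eta^2$.

We reduce $\mathcal B$ to a finite set by Maurey's sampling argument,
as in \cite{RV}. Each $\widehat b$ is a convex combination of the
$4|K_r|$ functions $\sqrt2\,\imath^p\ee(-y\cdot k/N)$, $0\le p<4$.
Sample $m=\lceil C\eta^{-2}\log N\rceil$ of them independently
according to this combination. By Hoeffding's inequality and a union
bound over $\Gamma$, some sample has an average within $\eta/4$ of
$\widehat b$ on all of $\Gamma$. There are at most $(4N^d)^m$ such
averages. Hence there is a set $\mathcal B_0\subset\mathcal B$ of at
most this size such that every $\widehat b$ is uniformly within
$\eta/2$ of some $\widehat b_0$ with $b_0\in\mathcal B_0$. The set
$\mathcal B_0$ does not depend on the $\zeta_x$.

Let $t_0=\lceil C'\eta^{-2}\log^2N\rceil$. If $C'$ is large, then for
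each $b_0$,
\[
\Pr\big(|Y_{b_0}\cap X_r|\ge t_0\big)\le
\binom{|Y_{b_0}|}{t_0}G^{-t_0}\le
\Big(\frac{3|Y_{b_0}|}{Gt_0}\Big)^{t_0}\le2^{-t_0},
\]
and these probabilities sum to at most $1/4$ over all $r$ and $b_0$.
Choose the $\zeta_x$ so that none of these events occurs and the size
condition holds. Then, for every $b\in\mathcal B$, we have
$|\widehat b|\le\eta$ on $X_r$ except at fewer than $t_0$ points, where
$|\widehat b|\le1$. The sum in the lemma is at most
$\eta\|a\|_1+t_0\|a\|_\infty$. Take $t=t_0/\eta$.
\end{proof}

Since $|X_r|\ge2N\ge R$ and $C_*$ is large, we also have $|X_r|>3t$.

\subsection{Counting the operations}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the cutoff of Lemma \ref{lem:disc} and any $\frac12$-accurate,
$\kappa$-stable algorithm. For a node $v$, let $a_v(x)$ be the total
weight of the paths from $v$ to output $x$, and let $b_v(k)$ be that of
the paths from input $k$ to $v$. The empty path has weight 1. For an
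edge $\sigma$ from $v$ to $v'$ with weight $w_\sigma$, put
$a_\sigma=w_\sigma a_{v'}$ and $b_\sigma=b_v$.

An {\em item} $o$ is a node or an edge. Set $S_o(x,k)=a_o(x)b_o(k)$,
which for edges agrees with \eqref{eq:model}. These matrices obey three
conservation rules:
\begin{itemize}
\item if $v$ is not an output, $S_v$ is the sum of $S_\sigma$ over the
  edges leaving $v$;
\item if $v$ is not an input, $S_v$ is the sum of $S_\sigma$ over the
  edges entering $v$;
\item the sum of $S_v$ over the inputs, or over the outputs, is
  $\widetilde T$.
\end{itemize}
Among the inputs, only $k$ contributes to the entry $(x,k)$. The second
rule and \eqref{eq:model} therefore give
\begin{equation}
\sum_o|S_o(x,k)|\le(2\kappa+\tfrac32)|T_{xk}|\le4\kappa|T_{xk}|.
\label{eq:mass}
\end{equation}

Fix $r$, and restrict all vectors and matrices to $X_r$ and $K_r$. Let
$\alpha_o$ and $\beta_o$ be the indicators that $a_o$ and $b_o$ are
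spread. An edge has the same $\alpha$ as its head and the same $\beta$
as its tail. On this block the entries of $\widetilde T$ have modulus
between $\frac12$ and $\frac32$. Since $|X_r|>3t$ and $G>3$, every
input in $K_r$ has $\alpha=1$, and every output in $X_r$ has $\beta=1$.
The other inputs and outputs have $S_v=0$ on the block.

Put $\chi_o=1$ for nodes and $\chi_o=-1$ for edges. Grouping each edge
with its tail, the first and third rules give
\[
\sum_o\chi_oS_o=\sum_o\chi_o\beta_oS_o=\widetilde T .
\]
Grouping each edge with its head gives
$\sum_o\chi_o\alpha_oS_o=\widetilde T$ in the same way. Consequently
\begin{equation}
\widetilde T=\sum_o\chi_o(\alpha_o+\beta_o-1)S_o
\qquad\text{on }X_r\times K_r .
\label{eq:flow}
\end{equation}
Items with exactly one spread vector have dropped out.

Multiply \eqref{eq:flow} by $\ee(-x\cdot k/N)$ and sum over the block.
The left side has real part at least $|X_r||K_r|/2$. By Lemma
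\ref{lem:disc} and \eqref{eq:mass}, the items with two spread vectors
contribute in modulus at most
\[
2\eta\sum_o\|a_o\|_1\|b_o\|_1\le8\eta\kappa|X_r||K_r|=|X_r||K_r|/4.
\]
An item with no spread vector contributes at most
\[
\|a_o\|_1\|b_o\|_1\le tW_r\|a_o\|_\infty\|b_o\|_\infty
\le4\kappa t|K_r|/G.
\]
So at least $G|X_r|/(16\kappa t)$ items are nonzero on the block.

No item is nonzero on two blocks $r<r'$. Otherwise $a_o(x)b_o(k)\ne0$
for some $x\in X_r$ and $k\in K_{r'}$. Since $|k|\ge r'-1\ge c_x$, we
would have $T_{xk}=0$, contradicting \eqref{eq:mass}. Summing over the
$GL$ levels, we find at least
\[
\frac{GN^d}{64\kappa t}\ge\frac{N^dR}{C\kappa^6\log^2N}
\]
distinct items. Each is an edge or an endpoint of an edge, so the size
is at least a third of this number.
\end{proof}

\section{Wave Extrapolation}
\label{sec:wave}

Following a suggestion at the end of \cite{YF}, we approximate the
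square-root factor separately on each shell. Near the branch point
this factor is singular, and there we use the smoothness of the
rest of the integrand.

\begin{proof}[Proof of Theorem \ref{thm:wave}]
Put $c=N\nu$. In polar coordinates, $U_x=\int_0^{1/2}m_xH_x\,d\rho$,
where
\[
m_x(\rho)=\ee\big(z\sqrt{\nu_x^2-\rho^2}\big)\mathbf 1_{\rho\le\nu_x},
\qquad
H_x(\rho)=\rho^{d-1}\int_{S^{d-1}}
\ee(\rho x\cdot\theta)\widehat g(\rho\theta)\,d\theta .
\]
For each $x$, subdivide $[0,\frac12]$ as follows. Discard an interval
$A=[js/N,(j+1)s/N]$ if $js\ge c_x$. Otherwise keep it if $s=1$ or
$(j+2)s\le c_x$, and bisect it if neither holds. The kept intervals
cover $[0,\nu_x)$. Each is the initial interval or has a bisected
parent, so it satisfies $0<c_x-js\le4s$. In particular, there are at
most four of each length.

Let $I=\lceil q+10|z|\rceil$. Let $p_{A,i}$, $0\le i<I$, be the
orthonormal Legendre polynomials on $A$, and let $\Pi$ be the
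orthogonal projection onto their span. Then
\begin{equation}
\int_Am_xH_x=\sum_{i<I}\Big(\int_Am_xp_{A,i}\Big)
\Big(\int_Ap_{A,i}H_x\Big)+\int_A(m_x-\Pi m_x)(H_x-\Pi H_x).
\label{eq:legendre}
\end{equation}
On $A$ we have $|m_x|\le1$ and $|H_x|\le C\|g\|_1$. Consider the
complex disc of radius $|A|$ about the midpoint of $A$. If
$(j+2)s\le c_x$, this disc lies in $|\rho|<\nu_x$, so $m_x$ extends
analytically to it and is bounded by $\exp(2\pi|z|)$. If $s=1$, then
$H_x$ is analytic on the disc and bounded by $C\|g\|_1$, because
$|\operatorname{Im}\rho|\le1/N$. In either case the Taylor series of
one factor converges on $A$ with ratio $\frac12$. By the
Cauchy--Schwarz inequality, the last term of \eqref{eq:legendre} is at
most
\[
C|A|\exp(2\pi|z|)\,2^{-I}\|g\|_1\le C|A|\,2^{-q}\|g\|_1 .
\]

Next we turn $\int_Ap_{A,i}H_x$ into an expansion. Parametrize the
sphere by the usual angles. Cut the domain of the radius and the angles
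into $O(N^d)$ cells of side at most $1/N$, with the radial cuts at the
multiples of $1/N$. For $x,y\in\Gamma$, the function
$\ee(\rho(x-y)\cdot\theta)$ is analytic and bounded by $C$ on the
polydisc of radius $4/N$ about the center of a cell. Tensor Chebyshev
interpolation of degree $q$ therefore has error $O(4^{-q})$ on the
cell. Integrating the interpolant against
$p_{A,i}(\rho)\rho^{d-1}\,d\rho\,d\theta$ gives
\begin{equation}
\int_Ap_{A,i}H_x=\sum_\xi w_{A,i,\xi}\,\widehat g(\xi)\,\ee(x\cdot\xi)
+O(4^{-q}\|g\|_1).
\label{eq:quad}
\end{equation}
The nodes satisfy $|\xi|\in A$, and there are $\tO(N^d)$ of them over
all cells. The weights are products of one-dimensional integrals, and
$\sum_\xi|w_{A,i,\xi}|=\tO(1)$.

The values $\widehat g(\xi)$ come from a nonuniform FFT \cite{DR}.
Explicitly, Lemma \ref{lem:transfer} with $B=[-N,0]^d$ expresses each
of them, with error $O(4^{-q}\|g\|_1)$, through $\tO(1)$ values on
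$\Lambda_B$. One FFT of size $(8q^2N)^d$ supplies those values.

For fixed $s$ and $i$, the sums \eqref{eq:quad} over the kept intervals
of all points form four instances of Proposition \ref{prop:shell}, each
with $M=\tO(N^d)$. We combine the outputs with the weights
$\int_Am_xp_{A,i}$, which have modulus at most 1. There are at most
$4nI=\tO(1+|z|)$ instances, which gives the size bound. The total error
is at most $(Nq)^C2^{-q}\|g\|_1\le\eps\|g\|_1$ by the choice of $q$.
\end{proof}

\section{Conclusions and Discussions}
\label{sec:conc}

For componentwise stable linear algorithms, the worst-case cost of the
partial Fourier transform under a concave modulus of continuity
$\Omega$ is $N^dR(\Omega)$ up to logarithms. In 2D, bounded variation
is enough for almost linear cost, while arbitrary cutoffs have exponent
$7/3$. Ying and Fomel also asked whether ideas from other oscillatory
algorithms, including the directional method of \cite{EY}, can help
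with sparse Fourier data. Lemma \ref{lem:jump} shows that a directional
splitting does: it lowers the bound for arbitrary 2D cutoffs from
$N^{5/2}$ to $N^{7/3}$.

Theorem \ref{thm:lower} is a lower bound for the sum \eqref{eq:pft} in
the model \eqref{eq:model}. It does not cover algorithms that let
discarded frequencies contribute to an output and cancel them later. It
also weakens when $\kappa$ is a power of $N$, as can happen for chirp
convolutions. Restrictions of this general kind can matter, since with
unrestricted coefficients even the operation count of the FFT can be
improved \cite{O}. Whether $N^{7/3}$ can be beaten at high accuracy
outside our model is open.

All our results are asymptotic, and we report no experiments. The
oversampling in Lemma \ref{lem:transfer} was chosen for a short
stability proof, and the hidden powers of $\log(N/\eps)$ are large.
Reducing them is the first task for an implementation. A second problem
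is to find the true dependence on $z$ in Theorem \ref{thm:wave} for
long depth steps.

\begin{thebibliography}{99}
\bibitem{A} N. Ailon. An $n\log n$ lower bound for Fourier transform
computation in the well conditioned model. arXiv:1403.1307.
\bibitem{BG} J. C. Bowman and Z. Ghoggali. The partial fast Fourier
transform. {\em J. Sci. Comput.}, 76, 2018.
\bibitem{CDY} E. Cand\`es, L. Demanet, and L. Ying. Fast computation of
Fourier integral operators. {\em SIAM J. Sci. Comput.}, 29, 2007.
\bibitem{Ch} B. Chazelle. Lower bounds for off-line range searching.
{\em Discrete Comput. Geom.}, 17, 1997.
\bibitem{DY} L. Demanet and L. Ying. Discrete symbol calculus.
{\em SIAM Rev.}, 53, 2011.
\bibitem{DR} A. Dutt and V. Rokhlin. Fast Fourier transforms for
nonequispaced data. {\em SIAM J. Sci. Comput.}, 14, 1993.
\bibitem{EY} B. Engquist and L. Ying. Fast directional multilevel
algorithms for oscillatory kernels. {\em SIAM J. Sci. Comput.}, 29, 2007.
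\bibitem{F} C. Fefferman. A note on spherical summation multipliers.
{\em Israel J. Math.}, 15, 1973.
\bibitem{GS} J. Gazdag and P. Sguazzero. Migration of seismic data by
phase shift plus interpolation. {\em Geophysics}, 49, 1984.
\bibitem{JS} S. Jukna and I. Sergeev. Complexity of linear Boolean
operators. {\em Found. Trends Theor. Comput. Sci.}, 9, 2013.
\bibitem{MF} G. F. Margrave and R. J. Ferguson. Wavefield extrapolation
by nonstationary phase shift. {\em Geophysics}, 64, 1999.
\bibitem{MB} E. Michielssen and A. Boag. A multilevel matrix
decomposition algorithm for analyzing scattering from large structures.
{\em IEEE Trans. Antennas Propag.}, 44, 1996.
\bibitem{Mi} W. Miller. Computational complexity and numerical
stability. {\em SIAM J. Comput.}, 4, 1975.
\bibitem{Mon} H. L. Montgomery. {\em Topics in Multiplicative Number
Theory}. Springer, 1971.
\bibitem{Mo} J. Morgenstern. Note on a lower bound of the linear
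complexity of the fast Fourier transform. {\em J. ACM}, 20, 1973.
\bibitem{O} OpenAI. An explicit power saving for the exact discrete
Fourier transform. Preprint, github.com/openai/math, 2026.
\bibitem{PJK} Y. Park, J.-G. Jang, and U Kang. Fast partial Fourier
transform. arXiv:2008.12559.
\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from
Fourier and Gaussian measurements. {\em Comm. Pure Appl. Math.}, 61, 2008.
\bibitem{St} E. M. Stein. {\em Harmonic Analysis}. Princeton University
Press, 1993.
\bibitem{Y} L. Ying. Sparse Fourier transform via butterfly algorithm.
{\em SIAM J. Sci. Comput.}, 31, 2009.
\bibitem{YF} L. Ying and S. Fomel. Fast computation of partial Fourier
transforms. {\em Multiscale Model. Simul.}, 8, 2009. arXiv:0802.1554.
\end{thebibliography}

\end{document}
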